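\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{Def}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{\bf Minimax rates for stochastic convex optimization\\ from strongly mixing observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
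We determine the dimension-free minimax rate for learning with a convex Lipschitz loss from strongly mixing data. From one trajectory of length $n$ the rate is $n^{-1/4}$, against $n^{-1/2}$ for independent data, and this remains so for reversible Markov chains with spectral gap close to one. From a fixed number $K$ of independent trajectories the rate is $n^{-1/2+2^{-K-1}}$. A number of trajectories of order $\log\log n$ is necessary and sufficient to recover $n^{-1/2}$. The lower bounds apply to every algorithm and hold in dimension $O(n^2\log n)$. For reversible chains with relaxation time $\tau$ and mixing time $T$, the sample complexity at accuracy $\varepsilon$ is $\min\{\tau\varepsilon^{-4},\,T+\tau\varepsilon^{-2}\}$ up to iterated logarithms, whereas the known guarantee is $T\varepsilon^{-2}$.

\section{Introduction}

Stochastic convex optimization is a basic model of learning in high dimension. With $n$ independent observations and a convex Lipschitz loss on the unit ball, the optimal excess risk is of order $n^{-1/2}$ in every dimension \cite{NY}, even though the empirical risk need not converge uniformly \cite{SSSS,Fel}. Many works extend this guarantee to dependent data. See, for instance, \cite{MR,DAJJ,AD,CMS} for $\beta$-mixing and related conditions, and \cite{DL,Even,Bez} for Markov chains. For the problem above, the resulting bounds have the form $\sqrt{q/n}+\beta(q)$, where $q$ is a lag and $\beta(q)$ the $\beta$-mixing coefficient. For a chain with mixing time $\tmix$, this gives $\sqrt{\tmix/n}$ up to logarithms, and a matching lower bound in terms of $\tmix$ alone is given in \cite{DAJJ}.

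These analyses compare the data with independent copies in total variation. Rosenblatt's strong mixing condition \cite{Ros} does not allow such a comparison. Nor does a spectral gap, unless one pays for the size of the state space. Under strong mixing, rates are usually obtained from exponential inequalities and covering numbers \cite{MM,SC}, and they deteriorate with the size of the model; see also \cite{DM} for bracketing bounds under other mixing conditions. The perturbation argument of \cite{SHS} avoids covering numbers, but for the present problem it only yields $n^{-1/4}$. To our knowledge, two questions have remained open. Does the dimension-free rate $n^{-1/2}$ survive under strong mixing? Can the mixing time be replaced by the relaxation time in stochastic optimization with Markovian data?

\medskip

Let $(Z_t)_{t\in\mathbb Z}$ be a stationary process in a measurable space $\mathcal Z$, let $\W\subset\R^d$ be a nonempty compact convex set, and let $\ell:\R^d\times\mathcal Z\to\R$ be a loss which is convex in its first argument. The risk and the excess risk of $w\in\W$ are
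\begin{equation}
R(w)=\E[\ell(w,Z_0)],\qquad \cE(w)=R(w)-R(w^*),\qquad\text{with } w^*\in\argmin_{\W}R .
\end{equation}
The training sample consists of $K$ independent trajectories, each distributed as $(Z_1,\dots,Z_m)$, so its size is $n=Km$. The main case is $K=1$. A \emph{learner} is a measurable, possibly randomized, map from the sample to $\W$. It knows $\W$, $\ell$ and the constants in the assumptions, but not the law of the process.

Our upper bounds use the following \emph{iterated proximal estimator}. Divide the data into $J$ batches with empirical risks $\widehat R_1,\dots,\widehat R_J$, start from $\hw_0=0$, and output $\hw_J$, where
\begin{equation}\label{est}
\hw_k=\argmin_{w\in\W}\Big\{\widehat R_k(w)+\frac{\lambda_k}{2}\|w-\hw_{k-1}\|^2\Big\},\qquad k=1,\dots,J .
\end{equation}

\medskip

We answer both questions. Set
\begin{equation}
\kappa_K=\tfrac12\,(1-2^{-K}),\qquad\text{so that}\quad \kappa_1=\tfrac14,\quad\kappa_2=\tfrac38,\quad\kappa_3=\tfrac7{16},\ \dots
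\end{equation}
\begin{itemize}
\item For each fixed $K$, the minimax rate under summable strong mixing coefficients is $n^{-\kappa_K}$. In particular, accuracy $\varepsilon$ from one trajectory costs $\varepsilon^{-4}$ observations, however fast the geometric decay of the coefficients.
\item Regularity of the loss does not remove this gap. From one trajectory, the minimax rate is $n^{-1/3}$ for smooth losses and $n^{-1/2}$ for strongly convex losses. The rates for independent data are $n^{-1/2}$ and $n^{-1}$.
\item Under summable $\beta$-mixing coefficients, one trajectory gives the rate $n^{-1/2}$, with no logarithmic or polynomial loss.
\item For reversible Markov chains, we find the sample complexity as a joint function of the relaxation time and the mixing time, up to a factor $\log\log\log(1/\varepsilon)$. The mixing time enters additively, and it cannot be removed.
\end{itemize}

Several ingredients are borrowed. The upper bound for $K=1$ is essentially the argument of \cite{Zhang,SHS}, and we do not claim it as new. Sequences of proximal problems with growing penalties are used in \cite{FKT} for private optimization and in \cite{DDXZ} for confidence amplification, and we use their decomposition of the excess risk. Schedules with $\log\log n$ stages are familiar from online learning with few switches \cite{CDS}. Bounds in which mixing only causes a burn-in were obtained in other models by \cite{ZT,Mau}, and the role of the number of trajectories in least squares was studied by \cite{TFS}. The main new ingredient is the lower bound. It draws on losses defined as maxima over exponentially many directions \cite{Fel}, and on the principle that an accurate estimator is correlated with the noise in its sample \cite{DSSUV,ADHLR}.

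Section \ref{s2} fixes the notations and assumptions. The upper bounds are stated in Section \ref{s3} and the lower bounds in Section \ref{s4}. Section \ref{s5} treats Markov chains and autoregressions, Section \ref{s6} lists the remaining questions, and Section \ref{s7} contains the proofs.

\section{Notations, assumptions and Markov chains}\label{s2}

\subsection{Notations and assumptions}

We write $\|\cdot\|$ for the Euclidean norm and $\B_d$ for the closed unit ball of $\R^d$. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The total variation distance is $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. For $n\ge4$, set $J_n=\lceil\log_2\log_2n\rceil$.

\begin{Def}
For $t\ge1$, the strong mixing coefficient of $(Z_i)$ is
\[
\alpha(t)=\sup\big\{|\PP(A\cap B)-\PP(A)\PP(B)|:\ A\in\sigma(Z_i,i\le0),\ B\in\sigma(Z_i,i\ge t)\big\}.
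\]
The $\beta$-mixing coefficient $\beta(t)$ is the total variation distance between the joint law of $((Z_i)_{i\le0},(Z_i)_{i\ge t})$ and the product of its two marginals.
\end{Def}

Both sequences are nonincreasing, and $\alpha(t)\le\beta(t)$. We use the following assumptions.
\begin{itemize}
\item[\textbf{(A0)}] $\W\subset\B_d$.
\item[\textbf{(A1)}] For every $z$, the function $\ell(\cdot,z)$ is convex on $\R^d$, and its subgradients at points of $\W$ have norm at most $1$. For every $w\in\R^d$, the function $\ell(w,\cdot)$ is measurable and $\ell(w,Z_0)$ is integrable.
\item[\textbf{(A2)}] The process is stationary and $1+4\sum_{t\ge1}\alpha(t)\le\tau$.
\end{itemize}
Other values of the radius and of the Lipschitz constant follow by scaling. Under \textbf{(A1)}, the risk is $1$-Lipschitz on $\W$. The loss is called \emph{$H$-smooth} if each $\ell(\cdot,z)$ has an $H$-Lipschitz gradient, and \emph{$\mu$-strongly convex} if each $\ell(\cdot,z)-\frac\mu2\|\cdot\|^2$ is convex. A \emph{batch} is a finite collection of independent trajectories of the process. Its size is its total number of observations.

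\subsection{Markov chains}

By a \emph{reversible chain} we mean a stationary, irreducible, aperiodic and reversible Markov chain on a finite subset of $\mathcal Z$. Let $P$ be its transition matrix, $\pi$ its stationary law, and $\varrho$ the largest modulus of an eigenvalue of $P$ other than $1$. Its relaxation time and mixing time are
\[
\trel=\frac1{1-\varrho},\qquad \tmix=\min\Big\{t\ge1:\ \max_z\|P^t(z,\cdot)-\pi\|_{TV}\le\frac14\Big\}.
\]
By the Markov property, the covariance in the definition of $\alpha(t)$ equals $\mathrm{Cov}(\phi(Z_0),\psi(Z_t))$ for some $[0,1]$-valued functions $\phi,\psi$. Likewise, $\beta(t)\le\max_z\|P^t(z,\cdot)-\pi\|_{TV}$. Hence (see \cite[Chapters 4 and 12]{LP})
\begin{equation}\label{mc}
\alpha(t)\le\varrho^t/4,\qquad\beta(t)\le2^{-\lfloor t/\tmix\rfloor}.
\end{equation}
In particular, a reversible chain with $\trel\le\tau$ satisfies \textbf{(A2)}.

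\section{Excess risk bounds for the iterated proximal estimator}\label{s3}

Given batch sizes $n_1,\dots,n_J$ and a radius $r_0>0$, the penalties in (\ref{est}) are defined by
\begin{equation}\label{tune}
s_k=2\sqrt{\frac\tau{n_k}},\qquad V_J=1,\quad V_{k-1}=\sqrt{2s_kV_k},\qquad r_k=\frac{s_kr_{k-1}}{V_{k-1}},\qquad\lambda_k=\frac{s_k}{r_k}.
\end{equation}

\begin{thm}\label{upper}
Assume \textbf{(A1)} and \textbf{(A2)}. Suppose that the starting point $\hw_0$ and the $J$ batches are independent, and that $\E\|\hw_0-w^*\|^2\le r_0^2$. Then the estimator (\ref{est}), tuned by (\ref{tune}), satisfies
\begin{equation}\label{prod}
\E[\cE(\hw_J)]\le r_0\prod_{k=1}^J\Big(\frac{16\tau}{n_k}\Big)^{2^{-k-1}}.
\end{equation}
\end{thm}

Under \textbf{(A0)} we take $\hw_0=0$ and $r_0=1$. The first corollary concerns independent trajectories.

\begin{cor}\label{cortraj}
Assume \textbf{(A0)}--\textbf{(A2)}, and let the sample consist of $K$ independent trajectories of length $m=n/K$.
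\begin{enumerate}
\item With one trajectory per batch, $\E[\cE(\hw_K)]\le4(\tau/m)^{\kappa_K}\le4\sqrt K\,(\tau/n)^{\kappa_K}$.
\item If $n\ge4$ and $K\ge2J_n$, the trajectories can be grouped into $J_n$ batches so that $\E[\cE(\hw_{J_n})]\le16\sqrt{\tau/n}$.
\end{enumerate}
\end{cor}

When the process is also $\beta$-mixing, the batches can be cut out of a single trajectory.

\begin{cor}\label{corbeta}
Assume \textbf{(A0)}--\textbf{(A2)} and $K=1$. Let $J,q,n_0$ be positive integers with $n\ge n_0+(J-1)q$. Take as batches successive blocks of lengths $n_k=\lceil n_02^{-k}\rceil$, each starting $q$ time steps after the end of the previous one. Then, for all $\varepsilon>0$,
\begin{equation}\label{probbound}
\PP\big(\cE(\hw_J)>\varepsilon\big)\le\frac8\varepsilon\Big(\frac\tau{n_0}\Big)^{\kappa_J}+(J-1)\beta(q).
\end{equation}
For $n\ge4$, the choice $J=J_n$, $n_0=\lceil n/2\rceil$, $q=\lfloor n/(2J_n)\rfloor$ gives
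\begin{equation}\label{betabound}
\E[\cE(\hw_J)]\le16\sqrt{\frac\tau n}+2J_n\,\beta\Big(\Big\lfloor\frac n{2J_n}\Big\rfloor\Big).
\end{equation}
\end{cor}

If $\sum_t\beta(t)<\infty$, then $\beta(t)=o(1/t)$ and (\ref{betabound}) is $O(n^{-1/2})$. In comparison, when $\beta(t)$ is of order $t^{-b}$ with $b>1$, the bound $\sqrt{q/n}+\beta(q)$ gives at best $n^{-b/(2b+1)}$. We turn to more regular losses.

\begin{prop}\label{regular}
Assume \textbf{(A1)} and \textbf{(A2)}.
\begin{enumerate}
\item If \textbf{(A0)} holds, $K=1$ and the loss is $H$-smooth with $H\ge\sqrt{\tau/n}$, there is a learner with
\[\E[\cE(\hw)]\le7\min\big\{(\tau/n)^{1/4},(H\tau/n)^{1/3}\big\}.\]
\item If the loss is $\mu$-strongly convex, there is a learner with $\E[\cE(\hw)]\le8\mu^{-1}(\tau/m)^{2\kappa_K}$.
\end{enumerate}
\end{prop}

\section{Minimax lower bounds on the excess risk}\label{s4}

Our main result shows that no learner improves on the exponent $\kappa_K$.

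\begin{thm}\label{lower}
Let $K\ge1$, $m\ge\tau\ge2$ and $n=Km$. There exist a dimension $d\lesssim n^2\log n$ and a loss satisfying \textbf{(A1)} on $\W=\B_d$ with the following property. For every learner $\hw$ using $K$ independent trajectories of length $m$, there is a reversible chain with $\trel\le\tau$ under which
\begin{equation}\label{lb}
\PP\Big(\cE(\hw)\ge\frac1{250}\Big(\frac\tau n\Big)^{\kappa_K}\Big)\ge\frac13 .
\end{equation}
For $\tau=2$ and any given $\varrho_0>0$, one may also require $\alpha(t)\le\varrho_0^t$ for all $t\ge1$. Only the constant in the bound on $d$ then depends on $\varrho_0$.
\end{thm}

Together with Corollary \ref{cortraj}, this identifies $(\tau/n)^{\kappa_K}$ as the minimax rate under \textbf{(A0)}--\textbf{(A2)} for each fixed $K$. The ratio of this rate to $\sqrt{\tau/n}$ is $(n/\tau)^{2^{-K-1}}$. So, for fixed $\tau$, the rate $n^{-1/2}$ requires $K\ge\log_2\log_2n-O(1)$, while $K\ge2J_n$ is enough. The rates of Proposition \ref{regular} are optimal as well.

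\begin{thm}\label{lowerreg}
There is an absolute constant $c>0$ such that the first assertion of Theorem \ref{lower} also holds in the following two forms.
\begin{enumerate}
\item For $K=1$ and any $H\ge\sqrt{\tau/n}$, the loss is $H$-smooth and the threshold in (\ref{lb}) is replaced by $c\min\{(\tau/n)^{1/4},(H\tau/n)^{1/3}\}$.
\item For any $K\ge1$ and $\mu>0$, the set $\W$ is a ball of suitable radius, the loss is $\mu$-strongly convex, and the threshold is replaced by $c\mu^{-1}(\tau/n)^{2\kappa_K}$.
\end{enumerate}
\end{thm}

Here is the idea of the construction for $K=1$. The process is a random walk on a large expander. Each vertex $x$ shows a noisy copy $a\theta+\xi_x$ of a hidden direction $\theta$, and ignoring $\theta$ costs about $a$. A predictor that is well correlated with $\theta$ has correlation of order $1/(a\sqrt n)$ with the normalized sum of the noises in its training set. The loss at $x$ penalizes this correlation for every possible training set located far from $x$. A trajectory stays within a small part of the graph, so it never sees the penalty attached to itself. A fresh observation almost always carries that penalty. The learner therefore pays about $\min\{a,1/(a\sqrt n)\}$, which is $n^{-1/4}$ for the best $a$. For $K$ trajectories, the penalties are themselves hidden under noise, recursively, to depth $K$.

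\section{Examples}\label{s5}

\textbf{Reversible Markov chains.}
Let $n^*(\varepsilon,\tau,T)$ be the smallest $n$ with the following property. For every $d$, $\W$ and $\ell$ satisfying \textbf{(A0)} and \textbf{(A1)}, some learner using one trajectory of length $n$ achieves $\PP(\cE(\hw)\le\varepsilon)\ge3/4$ under all reversible chains with $\trel\le\tau$ and $\tmix\le T$. Since $\trel\lesssim\tmix$ always holds \cite[Chapter 12]{LP}, the case of interest is $T\gtrsim\tau$.

\begin{thm}\label{markov}
Let $\tau\ge2$, let $T\ge200\tau$ be an integer, and let $0<\varepsilon\le1/128$. Then
\begin{equation}\label{two}
\min_{J\ge1}\big\{(J-1)T+\tau\varepsilon^{-1/\kappa_J}\big\}\ \lesssim\ n^*(\varepsilon,\tau,T)\ \lesssim\ \min_{J\ge1}\big\{(J-1)T\log(2J)+\tau\varepsilon^{-1/\kappa_J}\big\}.
\end{equation}
With $\Lambda=\log_2\log_2(1/\varepsilon)$, the two sides differ by a factor $O(\log\Lambda)$, and
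\begin{equation}\label{simple}
\min\Big\{\frac\tau{\varepsilon^4},\ T+\frac\tau{\varepsilon^2}\Big\}\ \lesssim\ n^*(\varepsilon,\tau,T)\ \lesssim\ \min\Big\{\frac\tau{\varepsilon^4},\ T\Lambda\log\Lambda+\frac\tau{\varepsilon^2}\Big\}.
\end{equation}
\end{thm}

Learning is thus possible long before the chain has mixed, at the rate $(\tau/n)^{1/4}$. After a number of mixing times that grows like an iterated logarithm, the rate becomes $(\tau/n)^{1/2}$. Consider for example a chain on $\{0,1\}^p$ whose smallest stationary probability is $e^{-O(p)}$ and for which only the spectral gap is known. The available estimate is $\tmix=O(\tau p)$. The guarantee $T\varepsilon^{-2}$ is then $\tau p\,\varepsilon^{-2}$, whereas (\ref{simple}) gives $\tau(p\Lambda\log\Lambda+\varepsilon^{-2})$.

\medskip
\noindent\textbf{High-dimensional autoregression.}
Let $Z_t=aZ_{t-1}+\sqrt{1-a^2}\,\xi_t$ be stationary, where $a\in(0,1)$ and the $\xi_t$ are independent vectors with $p\le\infty$ independent standard normal coordinates. The maximal correlation between $Z_0$ and $Z_t$ is $a^t$, so \textbf{(A2)} holds with $\tau=1/(1-a)$ for every $p$. For $p=\infty$, the law of large numbers over the coordinates shows that $\beta(t)=1$ for all $t$. Bounds based on $\beta$-mixing are then vacuous, while Corollary \ref{cortraj} applies. For finite $p$, Pinsker's inequality gives $\beta(t)\le\sqrt p\,a^t$ once $a^{2t}\le1/2$. Hence (\ref{betabound}) is $O(\sqrt{\tau/n})$ as soon as $n$ exceeds a constant multiple of $\tau J_n\log(np)$.

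\section{Discussion}\label{s6}

Strong mixing controls the empirical gradient at any point chosen in advance. This locates a regularized minimizer, but it does not allow the same trajectory to refine that estimate. Each independent trajectory permits one more refinement, which halves the gap between the exponent and $1/2$. Theorem \ref{lower} shows that no other use of the data does better in the worst case.

Some questions are left open. When $K$ grows with $n$ but stays below $2J_n$, our bounds differ by a factor $\sqrt K\lesssim\sqrt{\log\log n}$. We do not know whether the factor $\log(2J)$ in (\ref{two}) is needed. For smooth losses we have determined the rate only for $K=1$. The lower bound is a worst case over convex losses, and it does not exclude faster rates for subclasses such as generalized linear models. It uses dimension $O(n^2\log n)$, and the exact dependence on smaller $d$ is unknown. Finally, the estimator (\ref{est}) needs an upper bound on $\tau$ and solves a convex program on each batch. An adaptive single-pass method with the same guarantees would be of practical interest.

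\section{Proofs of the main results}\label{s7}

The upper bounds rely on two lemmas. The first follows from the Hilbert space covariance inequality of \cite{DP}, whose short proof we recall.

\begin{lem}\label{var}
Assume \textbf{(A2)}. Let $g:\mathcal Z\to\B_d$ be measurable, and let $\bar g$ be its average over a batch of size $n'$. Then $\E\|\bar g-\E g(Z_0)\|^2\le4\tau/n'$.
\end{lem}

\begin{proof}
Grothendieck's inequality, with a constant smaller than $2$ \cite{Kri}, states that for any real matrix $(c_{ij})$ and any $x_i,y_j\in\B_d$,
\[\Big|\sum_{i,j}c_{ij}\langle x_i,y_j\rangle\Big|\le2\max_{\epsilon_i,\epsilon_j'\in\{-1,1\}}\sum_{i,j}c_{ij}\epsilon_i\epsilon'_j .\]
By uniform approximation, we may suppose that $g$ takes finitely many values $x_i$. Let $c_{ij}$ be the covariance of the indicators of $\{g(Z_0)=x_i\}$ and $\{g(Z_t)=x_j\}$. Each signed sum is the covariance of two $\{-1,1\}$-valued functions of $Z_0$ and $Z_t$, so it is at most $4\alpha(t)$. With $v=\E g(Z_0)$, we obtain $|\E\langle g(Z_0)-v,g(Z_t)-v\rangle|\le8\alpha(t)$. For a trajectory of length $m$, it follows that
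\[\E\Big\|\sum_{t=1}^m(g(Z_t)-v)\Big\|^2\le m\Big(1+16\sum_{t\ge1}\alpha(t)\Big)\le4\tau m .\]
The variances of independent trajectories add.
\end{proof}

The second lemma is the perturbation argument of \cite{Zhang,SHS}.

\begin{lem}\label{pert}
Assume \textbf{(A1)} and \textbf{(A2)}. Fix $c\in\R^d$ and $\lambda>0$, and let $\widehat R$ be the empirical risk of a batch of size $n'$. Let $p$ and $\hp$ minimize $R+\frac\lambda2\|\cdot-c\|^2$ and $\widehat R+\frac\lambda2\|\cdot-c\|^2$ over $\W$. Then
\[\E\|\hp-p\|^2\le\frac{4\tau}{\lambda^2n'} .\]
If the loss is $\mu$-strongly convex, the unpenalized minimizers satisfy the same bound with $\mu$ in place of $\lambda$.
\end{lem}

\begin{proof}
By optimality of $p$, there is $v\in\partial R(p)$ with $\langle v+\lambda(p-c),w-p\rangle\ge0$ for all $w\in\W$. For finite convex integrands on $\R^d$, every subgradient of the expectation is the expectation of a measurable selection of subgradients \cite{Ber}. Thus $v=\E g(Z_0)$, where $g:\mathcal Z\to\B_d$ is measurable and $g(Z_0)\in\partial\ell(p,Z_0)$ almost surely. Put $\xi=\bar g-v$.

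The function $\Psi=\widehat R+\frac\lambda2\|\cdot-c\|^2$ is $\lambda$-strongly convex and has the subgradient $\xi+v+\lambda(p-c)$ at $p$. Therefore
\[\Psi(\hp)\ge\Psi(p)+\langle\xi+v+\lambda(p-c),\hp-p\rangle+\tfrac\lambda2\|\hp-p\|^2 .\]
Since $\hp$ minimizes $\Psi$ over $\W$, we also have $\Psi(p)\ge\Psi(\hp)+\frac\lambda2\|\hp-p\|^2$. Adding the two inequalities gives
\begin{equation}\label{key}
\lambda\|\hp-p\|^2+\langle v+\lambda(p-c),\hp-p\rangle\le\|\xi\|\,\|\hp-p\| .
\end{equation}
The inner product is nonnegative, so $\|\hp-p\|\le\|\xi\|/\lambda$, and Lemma \ref{var} concludes. In the strongly convex case, the same argument applies to $\Psi=\widehat R$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Let $p_0=w^*$, and for $k\ge1$ let $p_k$ minimize $R+\frac{\lambda_k}2\|\cdot-\hw_{k-1}\|^2$ over $\W$. The $k$-th batch is independent of $\hw_{k-1}$. Applying Lemma \ref{pert} conditionally on $\hw_{k-1}$ gives
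\[\E\|\hw_k-p_k\|^2\le s_k^2/\lambda_k^2=r_k^2 .\]
The bound $\E\|\hw_0-p_0\|^2\le r_0^2$ holds by assumption. Comparing $p_k$ with the feasible point $p_{k-1}$, we get
\[R(p_k)\le R(p_{k-1})+\tfrac{\lambda_k}2\|p_{k-1}-\hw_{k-1}\|^2 .\]
Moreover $R(\hw_J)\le R(p_J)+\|\hw_J-p_J\|$. Summing and taking expectations,
\begin{equation}\label{tele}
\E[\cE(\hw_J)]\le\sum_{k=1}^J\frac{\lambda_kr_{k-1}^2}2+r_J .
\end{equation}
By (\ref{tune}), $\lambda_kr_{k-1}^2=V_{k-1}r_{k-1}$ and $V_kr_k=V_{k-1}r_{k-1}/2$. So the $k$-th term of the sum equals $V_{k-1}r_{k-1}-V_kr_k$. Since $V_J=1$, the right-hand side of (\ref{tele}) equals $V_0r_0$. Finally $V_0=\prod_{k=1}^J(2s_k)^{2^{-k}}$, which gives (\ref{prod}). \qed

\subsection{Proof of Corollaries \ref{cortraj} and \ref{corbeta}}

Note that $\sum_{k=1}^J2^{-k-1}=\kappa_J\le1/2$ and $\sum_{k\ge1}k2^{-k-1}=1$. The first identity gives part 1 of Corollary \ref{cortraj}. If $n_k\ge n_02^{-k}$ for all $k$ and some $n_0>0$, the two identities and (\ref{prod}) give, for independent batches,
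\begin{equation}\label{geo}
\E[\cE(\hw_J)]\le8(\tau/n_0)^{\kappa_J}.
\end{equation}
For $J=J_n$ and $n/2\le n_0\le n$, this is at most $8\sqrt{2\tau/n}\;n^{1/(2\log_2n)}=16\sqrt{\tau/n}$.

For part 2 of Corollary \ref{cortraj}, put $\lceil K2^{-k-1}\rceil$ trajectories in batch $k$, for $k\le J_n$. This uses at most $K/2+J_n\le K$ trajectories, and (\ref{geo}) applies with $n_0=n/2$.

In Corollary \ref{corbeta}, we have $\sum_kn_k\le n_0+J-1$, so the blocks occupy at most $n_0+(J-1)q$ time steps. Separating the blocks one at a time, as in \cite{Yu}, shows that their joint law is within $(J-1)\beta(q)$ in total variation of the product of their laws. Under the product law, (\ref{geo}) holds. Markov's inequality then gives (\ref{probbound}), and the bound $0\le\cE\le2$ gives (\ref{betabound}). \qed

\subsection{Proof of Proposition \ref{regular}}

\textbf{1.} The bound $4(\tau/n)^{1/4}$ comes from Corollary \ref{cortraj}. For the other bound, apply Lemma \ref{pert} with $c=0$, and write $R_\lambda=R+\frac\lambda2\|\cdot\|^2$. This function is $(H+\lambda)$-smooth, with gradient $v+\lambda p$ at $p$. By (\ref{key}),
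\[R_\lambda(\hp)-R_\lambda(p)\le\|\xi\|\,\|\hp-p\|+\frac H2\|\hp-p\|^2\le\frac{\|\xi\|^2}\lambda+\frac{H\|\xi\|^2}{2\lambda^2}.\]
Since $R\le R_\lambda$ and $R_\lambda(p)\le R(w^*)+\lambda/2$, we obtain
\[\E[\cE(\hp)]\le\frac\lambda2+\frac{4\tau}{\lambda n}+\frac{2H\tau}{\lambda^2n}.\]
For $\lambda=(H\tau/n)^{1/3}$, which is at least $\sqrt{\tau/n}$, the right-hand side is at most $7\lambda$.

\medskip\noindent
\textbf{2.} Let $\hw_0$ be the empirical risk minimizer on the first trajectory. By Lemma \ref{pert}, we may take $r_0=2\mu^{-1}\sqrt{\tau/m}$. If $K=1$, then $\E[\cE(\hw_0)]\le r_0$. Otherwise, Theorem \ref{upper} applied to the other $K-1$ trajectories gives the bound $4r_0(\tau/m)^{\kappa_{K-1}}$. It remains to note that $1/2+\kappa_{K-1}=2\kappa_K$. \qed

\subsection{A family of hard problems}\label{hard}

All the lower bounds come from one construction. Its parameters are integers $K,L\ge1$ and reals $N\ge1$, $\sigma\in(0,1]$. Set
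\begin{equation}\label{a0}
a_0=\frac{\sqrt\sigma}{16}\,N^{-\kappa_K},\qquad\text{and fix an integer } j\ge7\text{ such that }K3^{-j}\le a_0/8 .
\end{equation}

\noindent\textbf{Step 1: The graph.}
For every integer $q\ge2$, the Margulis--Gabber--Galil graph is an $8$-regular undirected multigraph on $q^2$ vertices whose adjacency matrix $A$ has second largest eigenvalue at most $5\sqrt2$ \cite[Theorem 8.2]{HLW}. Take $q=3^{j(L+1)}$. Denote the vertex set by $\X$ and its cardinality by $M=9^{j(L+1)}$, and let
\[Q=\big((A+I)/9\big)^j .\]
The matrix $Q$ is symmetric and stochastic. It has a positive diagonal and at most $9^j$ nonzero entries in each row. Apart from the simple eigenvalue $1$, its eigenvalues have modulus at most $0.9^j\le1/2$, because $\max\{7/9,(5\sqrt2+1)/9\}<0.9$.

Call $x$ and $y$ \emph{close} if $Q^L(x,y)>0$, and \emph{far} otherwise. Closeness is reflexive and symmetric, and each vertex is close to at most $9^{jL}=9^{-j}M$ vertices. A \emph{walk} is a set $\{x_0,\dots,x_L\}$ with $Q(x_{i-1},x_i)>0$ for all $i$. Repetitions are allowed, since the diagonal of $Q$ is positive. Any two vertices of a walk are close, and there are at most $M9^{jL}\le M^2$ walks.

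Let $\cS$ be the family of sets $S\subset\X$ that are unions of $K$ walks and satisfy $|S|\le N$. Then $|\cS|\le M^{2K}$, and by the pigeonhole principle,
\begin{equation}\label{pigeon}
\text{no } S\in\cS\text{ contains }K+1\text{ pairwise far vertices.}
\end{equation}

\noindent\textbf{Step 2: A configuration of vectors.}

\begin{lem}\label{vec}
In some Euclidean space $\R^D$, there are a unit vector $e$ and vectors $u_x$, $g_{x,S}$, $\nu_S$, for $x\in\X$ and $S\in\cS$, such that, with $v_{x,S}=u_x+g_{x,S}$:
\begin{itemize}
\item[(a)] $\|u_x\|\le1/4$ and $\|g_{x,S}\|\le\sigma/4$;
\item[(b)] $\langle v_{x,S},e\rangle=a_0$;
\item[(c)] if $x\in S$, then $\nu_S$ is orthogonal to $u_x$ and to $g_{x,S'}$ for every $S'\in\cS$;
\item[(d)] the vector $\Delta_S=M^{-1}\sum_{x\in\X}v_{x,S}-\nu_S$ satisfies $\|\Delta_S\|\le a_0/8$.
\end{itemize}
\end{lem}

\begin{proof}
Put $b_0=1/8$ and, for $1\le k\le K$,
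\[b_k=\sigma2^{-k-3},\qquad a_k=\sigma2^{-k-4}N^{-1/2+2^{k-K-1}} .\]
Then $a_k\le b_k/2$ for $0\le k\le K$, and $\sum_{k\ge1}b_k\le\sigma/8$. Substituting the definitions, with (\ref{a0}) for $k=0$, gives
\begin{equation}\label{rec}
b_ka_{k+1}=\sqrt N\,a_k^2,\qquad0\le k<K .
\end{equation}

Take an orthonormal basis $(e_\omega)$ indexed by the words $\omega$ of length $0,\dots,K$ over the alphabet $\X$, and let $e=e_\emptyset$. Say that $x$ is far from $\omega$ if it is far from every letter of $\omega$. In particular, every $x$ is far from the empty word. For $x$ far from a word $\omega$ of length $k$, set
\[y_{x,\omega}=a_ke_\omega+b_ke_{\omega x},\]
where $\omega x$ is the concatenated word, and $e_{\omega x}=0$ if $k=K$. Let $\Omega_k(S)$ be the set of words of length $k$ whose letters lie in $S$ and are pairwise far. Thus $\Omega_0(S)=\{\emptyset\}$ and $|\Omega_k(S)|\le N^k$. Define $u_x=y_{x,\emptyset}$ and
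\[
g_{x,S}=\sum_{k=1}^K\frac{(-1)^k}{N^{k/2}}\sum_{\substack{\omega\in\Omega_k(S)\\ x\text{ far from }\omega}}y_{x,\omega},
\qquad
\nu_S=\sum_{k=0}^K\frac{(-1)^k}{N^{k/2}}\sum_{\omega\in\Omega_k(S)}a_ke_\omega .
\]

(a) The inner sum of index $k$ in $g_{x,S}$ has norm at most $(a_k+b_k)N^{k/2}$. Hence $\|g_{x,S}\|\le\frac32\sum_{k\ge1}b_k\le3\sigma/16$. Also $\|u_x\|\le a_0+b_0\le3/16$.

(b) The vector $e_\emptyset$ appears only in $u_x$, with coefficient $a_0$.

(c) The vectors $u_x$ and $g_{x,S'}$ are linear combinations of vectors $y_{x,\omega}$ with $x$ far from $\omega$. It suffices to show that $\langle y_{x,\omega},\nu_S\rangle=0$ for each such $\omega$ when $x\in S$. Let $k$ be the length of $\omega$. If $\omega\notin\Omega_k(S)$, then neither $e_\omega$ nor $e_{\omega x}$ appears in $\nu_S$. If $\omega\in\Omega_k(S)$, then $x$ and the letters of $\omega$ are $k+1$ pairwise far vertices of $S$. So $k<K$ by (\ref{pigeon}), and $\omega x\in\Omega_{k+1}(S)$. By (\ref{rec}),
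\[\langle y_{x,\omega},\nu_S\rangle=\frac{(-1)^k}{N^{k/2}}\Big(a_k^2-\frac{b_ka_{k+1}}{\sqrt N}\Big)=0 .\]

(d) Let $\pi_\omega\le K9^{-j}$ be the fraction of vertices that are not far from $\omega$, and let $h_\omega=M^{-1}\sum_{x\text{ far from }\omega}e_{\omega x}$. The vectors $h_\omega$ are pairwise orthogonal, with norms at most $M^{-1/2}\le3^{-j}$. We have
\[\Delta_S=\sum_{k=0}^K\frac{(-1)^k}{N^{k/2}}\sum_{\omega\in\Omega_k(S)}\big(b_kh_\omega-a_k\pi_\omega e_\omega\big).\]
Therefore $\|\Delta_S\|\le\sum_{k=0}^K(b_k3^{-j}+a_kK9^{-j})\le K3^{-j}\le a_0/8$.
\end{proof}

\noindent\textbf{Step 3: The loss and the observations.}
Let $\W=\B_d$ and $\mathcal Z=\X\times\frac12\B_d\times(\frac\sigma2\B_d)^{\cS}$. For $z=(x,u,(g_S)_{S\in\cS})$, define
\begin{equation}\label{loss}
\ell(w,z)=-\langle u,w\rangle+\max_{S\in\cS}\,\langle-g_S,w\rangle .
\end{equation}
This loss satisfies \textbf{(A1)}. For a $d\times D$ matrix $\Gamma$ and $x\in\X$, let
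\[z_\Gamma(x)=\big(x,\ [\Gamma u_x],\ ([\Gamma g_{x,S}])_{S\in\cS}\big),\]
where the brackets denote projection onto $\frac12\B_d$ and $\frac\sigma2\B_d$ respectively. Let $R_\Gamma$ and $\cE_\Gamma$ be the risk and the excess risk when the observation is $z_\Gamma(X)$, with $X$ uniform on $\X$.

\begin{prop}\label{core}
Let $d=\lceil C_0a_0^{-2}K\log M\rceil$, where $C_0$ is a large enough absolute constant. Let $X_1,\dots,X_n$ be random vertices such that $\PP(\{X_1,\dots,X_n\}\in\cS)\ge3/4$. For every learner, there is a matrix $\Gamma$ such that its output $\hw$ on the sample $(z_\Gamma(X_i))_{i\le n}$ satisfies $\PP(\cE_\Gamma(\hw)\ge a_0/4)\ge1/3$.
\end{prop}

\begin{proof}
Draw $\Gamma$ with independent $\mathcal N(0,1/d)$ entries, independently of the $X_i$ and of the randomness of the learner. Put $\theta=\Gamma e/\|\Gamma e\|$. Let $\mathcal G$ be the event that, for all $x\in\X$ and $S\in\cS$:
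\begin{itemize}
\item[(i)] $\|\Gamma v\|\le2\|v\|$ for $v\in\{u_x,g_{x,S},\Delta_S\}$;
\item[(ii)] $\|\Gamma e\|\ge3/4$;
\item[(iii)] $\langle\Gamma(v_{x,S}-a_0e),\theta\rangle\ge-a_0/4$.
\end{itemize}
Each inequality in (i) fails with probability at most $\exp(-d/2)$, by Gaussian concentration. Condition (ii) fails with probability at most $11/d$, by Chebyshev's inequality for $\|\Gamma e\|^2$. By (a) and (b), the vector $v_{x,S}-a_0e$ is orthogonal to $e$ and has norm at most $1/2$. Its image under $\Gamma$ is therefore independent of $\theta$, and the inner product in (iii) is a centered normal variable with variance at most $1/(4d)$. So each inequality in (iii) fails with probability at most $\exp(-da_0^2/8)$. For $C_0$ large enough,
\begin{equation}\label{good}
\PP(\mathcal G^c)\le4M^{2K+1}\exp(-da_0^2/8)+11/d\le1/24 .
\end{equation}

On $\mathcal G$, the projections in $z_\Gamma$ have no effect, by (i) and (a). Thus
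\[\ell(w,z_\Gamma(x))=\max_{S\in\cS}\,\langle-\Gamma v_{x,S},w\rangle .\]
By (ii) and (iii), $\langle\Gamma v_{x,S},\theta\rangle\ge a_0/2$ for all $x$ and $S$, so that $R_\Gamma(\theta)\le-a_0/2$. On the other hand, fix $S\in\cS$ and $w\in\B_d$. Keeping only the term of index $S$ in the maximum and averaging over $x$, we get from (d) and (i)
\[R_\Gamma(w)\ge-\langle\Gamma(\nu_S+\Delta_S),w\rangle\ge-\langle\Gamma\nu_S,w\rangle-a_0/4 .\]
Consequently, on $\mathcal G$, for all $S\in\cS$ and $w\in\B_d$,
\begin{equation}\label{half}
\langle\Gamma\nu_S,w\rangle\le0\quad\Longrightarrow\quad\cE_\Gamma(w)\ge a_0/4 .
\end{equation}

Now condition on $X_1,\dots,X_n$ and on the randomness of the learner, and suppose that $S=\{X_1,\dots,X_n\}$ belongs to $\cS$. The sample, and hence $\hw$, is a function of the vectors $\Gamma u_x$ and $\Gamma g_{x,S'}$ with $x\in S$ and $S'\in\cS$. By (c), the centered Gaussian vector $\Gamma\nu_S$ is uncorrelated with this family, and therefore independent of it. So $\langle\Gamma\nu_S,\hw\rangle\le0$ with conditional probability at least $1/2$. Removing the conditioning and using (\ref{good}) and (\ref{half}),
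\[\PP\big(\cE_\Gamma(\hw)\ge a_0/4\big)\ge\frac34\cdot\frac12-\frac1{24}=\frac13 .\]
This probability is an average over $\Gamma$, so the same bound holds for some fixed $\Gamma$.
\end{proof}

\noindent\textbf{Step 4: The chain.}
For $\tau\ge2$, let $(X_t)$ be the stationary Markov chain on $\X$ with transition matrix
\[P=(1-2/\tau)I+(2/\tau)Q .\]
At each time, with probability $2/\tau$, it makes a \emph{move} according to $Q$, and otherwise it stays in place. It is reversible with uniform stationary law, and $\varrho\le1-2/\tau+1/\tau$. Hence $\trel\le\tau$. We also have
\begin{equation}\label{mixtime}
\tmix\le200L\tau .
\end{equation}
Indeed, since $0.9^{11}<1/3$, for every $i\ge11(L+3)$ the total variation distance from $Q^i(x,\cdot)$ to the uniform law is at most $\frac12\sqrt M\,0.9^{ji}\le\frac129^{-j}\le1/8$. The time needed for $11(L+3)$ moves has mean $11(L+3)\tau/2$. By Markov's inequality, it exceeds $\lceil44(L+3)\tau\rceil$ with probability at most $1/8$. Since $\lceil44(L+3)\tau\rceil\le200L\tau$, (\ref{mixtime}) follows.

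For each fixed $\Gamma$, the map $z_\Gamma$ is injective. So $Z_t=z_\Gamma(X_t)$ is a reversible chain with the same relaxation time and mixing time, and its risk is $R_\Gamma$.

\subsection{Proof of Theorem \ref{lower}}

Use the construction of Section \ref{hard} with the given $K$, with $L=m$, $N=12n/\tau$, $\sigma=1$, and with the smallest $j$ allowed in (\ref{a0}). The vertices visited by one trajectory of $(X_t)$ form a walk. The expected number of vertices visited by the $K$ trajectories is at most $K+2n/\tau\le3n/\tau$, because $m\ge\tau$. By Markov's inequality, the visited set belongs to $\cS$ with probability at least $3/4$. Proposition \ref{core} then yields (\ref{lb}), since
\[\frac{a_0}4=\frac1{64}\Big(\frac\tau{12n}\Big)^{\kappa_K}\ge\frac1{250}\Big(\frac\tau n\Big)^{\kappa_K}.\]
We have $a_0^{-2}\lesssim n$, $j\lesssim\log n$ and $K\log M\lesssim nj$. Hence $d\lesssim n^2\log n$.

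For $\tau=2$ we have $P=Q$, and (\ref{mc}) gives $\alpha(t)\le0.9^{jt}$. The last assertion follows by also requiring $0.9^j\le\varrho_0$. \qed

\subsection{Proof of Theorem \ref{lowerreg}}

\textbf{1.} Take $K=1$, $L=n$, $N=12n/\tau$ and $\sigma=\min\{1,(H/16)^{2/3}N^{-1/6}\}$. Then
\[a_0=\frac1{16}\min\Big\{N^{-1/4},\Big(\frac H{16N}\Big)^{1/3}\Big\}\qquad\text{and}\qquad\sigma^2\le Ha_0 .\]
For $z=(x,u,(g_S)_S)$, let $C_z$ be the convex hull of the vectors $-g_S$. We smooth (\ref{loss}) as in \cite{Nes}, by setting
\[\ell_H(w,z)=-\langle u,w\rangle+\max_{y\in C_z}\Big\{\langle y,w\rangle-\frac{\|y\|^2}{2H}\Big\}.\]
The gradient of $\ell_H(\cdot,z)$ at $w$ is $-u$ plus the projection of $Hw$ onto $C_z$. So $\ell_H$ is $H$-smooth and satisfies \textbf{(A1)}. Since $C_z\subset\frac\sigma2\B_d$, we have $0\le\ell-\ell_H\le\sigma^2/(8H)\le a_0/8$. As in the previous proof, Proposition \ref{core} applies, and it shows that the excess risk for $\ell_H$ is at least $a_0/8$ with probability at least $1/3$. The condition $H\ge\sqrt{\tau/n}$ ensures $a_0\gtrsim n^{-1/2}$, so again $d\lesssim n^2\log n$.

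\medskip\noindent
\textbf{2.} Let $\ell$ be the loss of Theorem \ref{lower}, and let $\delta\le1$ be the threshold in (\ref{lb}). Set $r=\delta/(2\mu)$, $\W=r\B_d$ and
\[\widetilde\ell(w,z)=\frac r2\Big\{\ell(w/r,z)+\frac\delta2\|w/r\|^2\Big\}.\]
This loss is $\mu$-strongly convex, and its subgradients on $\W$ have norm at most $(1+\delta)/2\le1$. If $w/r\in\B_d$ has excess risk at least $\delta$ for $\ell$, then $w$ has excess risk at least $\frac r2(\delta-\delta/2)=\delta^2/(8\mu)$ for $\widetilde\ell$. It remains to apply Theorem \ref{lower} to the learner $\hw/r$. \qed

\subsection{Proof of Theorem \ref{markov}}

\textbf{Upper bound.} Fix $J\ge1$, and apply Corollary \ref{corbeta} with
\[q=T\lceil\log_2(8J)\rceil,\qquad n_0=\big\lceil\tau(64/\varepsilon)^{1/\kappa_J}\big\rceil .\]
By (\ref{mc}), both terms in (\ref{probbound}) are at most $1/8$. Hence $n^*\le n_0+(J-1)q$. Since $1/\kappa_J\le4$, this gives the upper bound in (\ref{two}).

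\medskip\noindent
\textbf{Lower bound.} Let $n=n^*(\varepsilon,\tau,T)$. Use the construction of Section \ref{hard} with $\sigma=1$ and
\[L=\Big\lfloor\frac T{200\tau}\Big\rfloor\ge\frac T{400\tau},\qquad K=\Big\lceil\frac{8n}{\tau L}\Big\rceil,\qquad N=1+\frac{8n}\tau .\]
By (\ref{mixtime}), the chain has $\trel\le\tau$ and $\tmix\le T$. The choice of $K$ gives
\begin{equation}\label{first}
(K-1)T\le3200\,n .
\end{equation}
A trajectory of length $n$ makes at most $2n/\tau$ moves on average. So, with probability at least $3/4$, it makes at most $8n/\tau\le KL$ moves. In that case the visited set is a union of $K$ walks and has at most $N$ elements, so it belongs to $\cS$. By Proposition \ref{core}, every learner has excess risk at least $N^{-\kappa_K}/64$ with probability at least $1/3$ under one of the chains $z_\Gamma(X_t)$.

By the definition of $n^*$, this forces $N^{-\kappa_K}/64\le\varepsilon$, that is, $N\ge(64\varepsilon)^{-1/\kappa_K}$. Since $\varepsilon\le1/128$ and $2\le1/\kappa_K\le4$, we have $N\ge4$, and so
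\[\frac{8n}\tau=N-1\ge\frac34\,64^{-4}\,\varepsilon^{-1/\kappa_K}.\]
Together with (\ref{first}), this gives $(K-1)T+\tau\varepsilon^{-1/\kappa_K}\lesssim n$, which proves the lower bound in (\ref{two}).

\medskip\noindent
\textbf{Comparison of the two bounds.} We have $1/\kappa_J=2+2/(2^J-1)$. For $J_0=\lceil\Lambda\rceil$, this gives $\varepsilon^{-1/\kappa_{J_0}}\le16\varepsilon^{-2}$, while $\varepsilon^{-1/\kappa_J}\ge\varepsilon^{-2}$ for every $J$. Restricting the left minimum in (\ref{two}) to $J\le J_0$ therefore changes it by a factor of at most $16$. In that range $\log(2J)\lesssim\log\Lambda$, so the two sides differ by a factor $O(\log\Lambda)$. The upper bound in (\ref{simple}) follows from the choices $J=1$ and $J=J_0$. The lower bound follows by treating $J=1$ and $J\ge2$ separately. \qed

\end{document}
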